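# Quadratic or Gaussian: A Dichotomy for Zero-Sum Markov Stackelberg Games with Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov games with linear dynamics and convex-concave rewards are a basic model of adversarial control, and they are commonly solved by searching over affine policies. We determine when this search is tractable. Fix a smooth convex loss from which rewards are built, and a noise law of finite variance. Under long-run average payoffs, if the loss is quadratic or the noise is Gaussian, policy gradient finds a Stackelberg equilibrium of a strongly convex-concave game in polynomial time. For *every* other pair of loss and noise law the problem is NP-hard, even with one active player, a fully observed state, and unconstrained gains. Under discounted payoffs, every non-quadratic loss is NP-hard for every noise law. We also prove unconditional exponential query lower bounds, and we apply the classification to reach-avoid problems.

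## 1 Introduction

Policy gradient methods are known to converge globally in finite Markov decision processes [2] and finite zero-sum Markov games [5]. With continuous states, the central results concern the linear quadratic regulator [6] and zero-sum linear quadratic games [4, 23]. Many objectives are not quadratic, however. The squared distance to a target *set* is one example.

Goktas, Prakash, and Greenwald [8] proposed zero-sum Markov Stackelberg games as a framework for such problems. A leader commits to a policy $x$, and a follower responds with a policy $y$ whose feasibility depends on $x$:
$$
\min_x\ \max_{y:\ G(x,y)\ge0}\ u(x,y). \tag{1}
$$
Their polynomial-time guarantee assumes convexity and concavity in the *policy parameters*. They derive the latter from concave rewards, affine dynamics, and linear policies, but this implication does not hold. Take $s_0=1$, $s_{t+1}=b_t=ys_t$, and reward $-(s-1)^2$. The discounted payoff $-\sum_t\gamma^t(y^t-1)^2$ has second derivative $4\gamma^2-2\gamma$ at $y=0$, which is positive for $\gamma>1/2$.

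Non-concavity does not settle the matter, since the linear quadratic regulator is non-convex and yet easy. The question behind [8] therefore remains. *When do linear dynamics and convex-concave rewards make (1) tractable over affine policies?*

**Contributions.** We classify all pairs consisting of a smooth convex loss and a noise law (Theorem 1). Under average payoffs, the problem is tractable when the loss is quadratic or the noise is Gaussian, and NP-hard otherwise.

The hardness result (Theorem 2) applies however close the loss is to quadratic and the noise is to Gaussian. Every such pair also produces spurious local minima with only three state variables. For black-box costs we obtain an exponential query lower bound, which covers all policy gradient methods. Under discounting, the criterion used in [8], these conclusions hold for Gaussian noise as well.

On the positive side, we show that nested policy gradient learns Stackelberg equilibria of Gaussian games from polynomially many trajectories (Theorem 3). The rewards need not be quadratic. The result covers decentralized games with a fixed number of coupled constraints, and shared-state games in which the follower's control problem is concave.

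Throughout, equilibria are taken within the class of stationary affine policies, and coupled constraints are imposed on long-run averages. Related work is discussed in Appendix A, and proofs appear in Appendix B.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a state $s$, let $\tilde s=(s,1)$. Vector inequalities are componentwise.

**Mathematical Concepts.** A function $c$ is **$L$-regular** if $\nabla c$ is $L$-Lipschitz and $|c(0)|,\|\nabla c(0)\|\le L$. A **noise law** is a distribution $\rho$ on $\mathbb R$ with mean $0$ and variance $1$. A **loss** is a convex function $\phi:\mathbb R\to\mathbb R$ with Lipschitz derivative. It is **quadratic** if it is a polynomial of degree at most two.

A **$\phi$-function** is an expression
$$
Q(z)+\textstyle\sum_i\omega_i\,\phi(\langle d_i,z\rangle+b_i)
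$$
with $Q$ quadratic and all coefficients rational. It is a **$\phi$-cost** if $Q$ is strongly convex and all $\omega_i\ge0$. NP-hardness refers to polynomial-time Turing reductions.

## 3 Zero-Sum Markov Stackelberg Games with Affine Policies

The leader chooses $a_t$, the follower chooses $b_t$, and the state evolves as
$$
s_{t+1}=As_t+B\mathbf a_t+w_{t+1},\qquad \mathbf a_t=(a_t,b_t). \tag{2}
$$
All noise coordinates are independent with law $\rho$, and $A$ has spectral radius less than $1$. Write $z=(s,a,b)$. The reward $r(z)$, paid by the leader to the follower, and the constraints $g_1(z),\dots,g_k(z)$ are $L$-regular.

Policies are matrices $x,y$, with $a_t=x\tilde s_t$ and $b_t=y\tilde s_t$. We stack them into a profile $\theta=[K\ \ \theta_0]$, so that $\mathbf a_t=Ks_t+\theta_0$. The profile is **stabilizing** if $F=A+BK$ has spectral radius less than $1$. It then induces a stationary process $z^\theta$, and we define the long-run averages
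$$
u(\theta)=\mathbb E\,r(z_0^\theta),\qquad G(\theta)=\mathbb E\,g(z_0^\theta),\qquad \mathcal E(\theta)=1+\mathbb E\|z_0^\theta\|^2 .
$$
We call $\mathcal E$ the **energy**.

**Stackelberg Equilibrium.** Let $\mathcal X$ be the set of $x$ for which $(x,0)$ is stabilizing. The marginal function $V(x)$ is the supremum of $u(x,y)$ over all $y$ with $(x,y)$ stabilizing and $G(x,y)\ge0$. Let $V^*=\inf_{\mathcal X}V$. A stabilizing profile with $x\in\mathcal X$ is an **$\varepsilon$-Stackelberg equilibrium** ($\varepsilon$-SE) if
$$
V(x)\le V^*+\varepsilon,\qquad |u(x,y)-V(x)|\le\varepsilon,\qquad G(x,y)\ge-\varepsilon .
$$

**Convex-Concave Games.** We call a game **convex-concave** if it satisfies either of the next two assumptions. Neither requires convexity in the policy parameters. The first has the information structure of the reach-avoid games in [8].

**Assumption 1 (Decentralized games).** 1. The state splits as $(s^1,s^2)$. With $z^1=(s^1,a)$ and $z^2=(s^2,b)$, the next value of $s^i$ depends only on $z^i$ and its own noise, and player $i$'s policy reads only $s^i$. 2. The reward is $\mu$-strongly convex in $z^1$ and $\mu$-strongly concave in $z^2$, and each $g_j$ is convex in $z^1$ and concave in $z^2$. 3. (Slater's condition) $G(x,0)\ge\sigma>0$ for all $x\in\mathcal X$.

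For the second, define a **plan** to be a process $z_t=\bar z+\sum_{j\ge0}M_jw_{t-j}$, with $\sum_j\|M_j\|^2<\infty$, that satisfies (2). Plans form an affine space, with distance $\|z_0-z_0'\|_{L^2}$. Let $\mathcal Z(x)$ be the set of plans with $a_t=x\tilde s_t$, and let
$$
\mathcal X_0=\{x\in\mathcal X:\ u(x,0)\le V(0)+1\}.
$$

**Assumption 2 (Shared-state games).** 1. Both policies read the whole state, and $k=0$. 2. The reward is $\mu$-strongly convex in $(s,a)$. 3. For every $x\in\mathcal X_0$, the map $z\mapsto\mathbb E\,r(z_0)$ is $\mu$-strongly concave on $\mathcal Z(x)$.

Part 3 plays the role of the attenuation condition in robust control: the follower's own cost must outweigh what it gains by exciting the state.

The **size** of a game is a known bound $N\ge2$ on its dimensions and on $k,\|A\|,\|B\|,\mathcal E(0),L,1/\mu,1/\sigma$.

**Theorem 1 (Dichotomy).** *Fix a loss $\phi$, a noise law $\rho$, and an integer $k\ge0$. Consider the problem of computing an $\varepsilon$-SE of a convex-concave game with noise law $\rho$ and at most $k$ constraints, whose reward and constraints are $\phi$-functions.*

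1. *If $\phi$ is quadratic or $\rho$ is Gaussian, a randomized algorithm solves it with $\mathrm{poly}(N,1/\varepsilon)$ arithmetic operations and evaluations of $r$ and $g$.*
2. *Otherwise it is NP-hard, even when $N$ and $1/\varepsilon$ are polynomial in the input length.*

## 4 Hardness Beyond Quadratic Losses and Gaussian Noise

Our lower bounds need only one player, who minimizes $J(\theta)=\mathbb E\,c(z_0^\theta)$ over stabilizing policies. We also treat the **discounted** cost $J(\theta)=(1-\gamma)\sum_t\gamma^t\,\mathbb E\,c(z_t)$. It is minimized over all stationary affine policies, from a given initial distribution, for a fixed rational $\gamma\in(0,1)$.

**Theorem 2.** *Let $\phi$ be any non-quadratic loss. Suppose that either the criterion is the average cost and $\rho$ is not Gaussian, or the criterion is the discounted cost and $\rho$ is arbitrary.*

1. *For some $\phi$-cost with three state and two action variables, $J$ has a local minimum that is not global.*
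2. *Finding an $\varepsilon$-optimal policy for a given $\phi$-cost is NP-hard, even when $N$ and $1/\varepsilon$ are polynomial in the input length.*
3. *For each $n$ there are a system with $2n+1$ state variables, a family of strongly convex regular costs, and an accuracy $\varepsilon$, with $N,1/\varepsilon\le\mathrm{poly}(n)$, such that the following holds. Any randomized algorithm that knows the dynamics and makes $M$ queries to $(c,\nabla c)$ finds an $\varepsilon$-optimal policy with probability at most $2(M+1)e^{-n/8}$ on some member of the family.*

**Construction.** All three parts use one system. Its state is $(p,e,m)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, its action is $(v,q)\in\mathbb R\times\mathbb R^n$, and
$$
p_{t+1}=w^p_{t+1},\qquad e_{t+1}=\tfrac12p_t+w^e_{t+1},\qquad m_{t+1}=\tau v_t+w^m_{t+1}. \tag{3}
$$
In the discounted case, $p_0=w_0^p$, $m_0=w_0^m$, and $e_0$ is independent of all the noise. We take $e_0$ standard Gaussian if $\rho$ is Gaussian, and distributed as $e_1$ otherwise.

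For a policy $\theta$, let $\alpha\in\mathbb R^n$ be its gain from $p$ to $v$, and let $\beta\in\mathbb R^n$ be its gain from $m$ to $q$.

The idea is that a nonlinear function of $e_t$ can correlate with $p_{t-1}$ while being uncorrelated with every affine function of $e_t$. A convex cost can therefore reward $q_t$ for matching $p_{t-1}$, in a way that an affine policy cannot exploit by reading $e_t$. The policy must instead pass $p_{t-1}$ through the one-dimensional memory $m$. This bottleneck is a rank-one constraint, and it lets us embed non-convex problems.

**Lemma 1 (Embedding).** *Under the hypotheses of Theorem 2, there is a constant $C\ge1$, depending only on $\phi,\rho,\gamma$, with the following property. Let $0<\tau\le1/(4Cn)$, let $\psi:\mathbb R^{n+1}\to\mathbb R$ be $1$-regular, and put*
$$
\Phi(\beta)=\|\beta\|^4+\mathbb E_{w\sim\rho}\,\psi(\beta w,w)-\psi(0).
$$
*Then there are a strongly convex cost for (3), of size $\mathrm{poly}(1/\tau)$, and numbers $J_0$ and $\delta=\Theta(\tau^2)$, such that:*

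1. *every $\beta$ with $\|\beta\|\le2$ is the gain of some policy with $J\le J_0+\delta(\Phi(\beta)+Cn\tau)$;*
2. *every policy with $J\le J_0+\delta$ has $\|\beta\|\le2$ and $J\ge J_0+\delta(\Phi(\beta)-Cn\tau)$;*
3. *every $\delta n\tau$-optimal policy has $\|\beta\|\le2$ and $\Phi(\beta)\le\min_{\|\beta'\|\le2}\Phi(\beta')+3Cn\tau$.*

The policies constructed for part 1 are linear, have bounded gains, and let $v$ depend only on $p$. The hardness results therefore persist over a compact convex set of linear policies. If $\rho$ has bounded support, the states then stay in a compact set as well.

## 5 Policy Gradient in Gaussian Games

With Gaussian noise and average payoffs, uncorrelated variables are independent, and the construction above breaks down. The same fact makes the policy gradient control the derivative of the payoff toward *every* plan.

**Lemma 2.** *Let $\rho$ be Gaussian, let $c$ be regular but not necessarily convex, and let $J(\theta)=\mathbb E\,c(z_0^\theta)$. For every stabilizing $\theta$, with $z=z^\theta$, and every plan $z'$, there is a matrix $\Delta$ such that*
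$$
\mathbb E\langle\nabla c(z_0),z_0'-z_0\rangle=\langle\nabla J(\theta),\Delta\rangle,\qquad \|\Delta\|\le\sqrt2\,\mathcal E(\theta)\,\|z_0'-z_0\|_{L^2}.
$$
*If $\theta=(x,y)$ and $z'\in\mathcal Z(x)$, then the leader's rows of $\Delta$ vanish.*

In a shared-state game, a deviation by the leader changes the follower's actions through feedback, and the reward is not convex in that direction. We therefore compare with the plan in which the follower replays its old *actions*. This is why the full gradient appears in part 2 below.

**Lemma 3 (Gradient dominance).** *Consider a convex-concave game with Gaussian noise and $k=0$. Let $x\in\mathcal X_0$, and let $(x,y)$ be stabilizing with energy $\mathcal E$.*

1. *$V(x)$ is attained, and $V(x)-u(x,y)\le\mu^{-1}\mathcal E^2\|\nabla_yu(x,y)\|^2$. Under Assumption 1 this holds for all $x\in\mathcal X$.*
2. *$u(x,y)-V^*\le\mu^{-1}\mathcal E^2\|\nabla u(x,y)\|^2$.*
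3. *If $u(x,y)\ge u(x,0)$, then $\mathcal E\le R$, for a bound $R=\mathrm{poly}(N)$.*

**Computation.** We assume a simulator that can be reset to $s=0$ and that reports states and the values of $r$ and $g$. The algorithm follows the nested scheme of [7, 8].

> **Algorithm 1: Nested Policy Gradient Descent Ascent**
>
> **Inputs:** step size $\eta$ and threshold $\vartheta$. Each gradient is estimated from fresh trajectories to within $\zeta=\eta\vartheta/4$.
>
> 1. Set $x\gets0$.
> 2. Set $y\gets0$. While $\|\widehat\nabla_yu(x,y)\|>4\zeta$, set $y\gets y+\eta\widehat\nabla_yu(x,y)$.
> 3. If $\|\widehat\nabla_xu(x,y)\|\le\vartheta$, return $(x,y)$. Otherwise set $x\gets x-\eta\widehat\nabla_xu(x,y)$ and go to step 2.

When $k>0$, we run Algorithm 1 on the reward $r+\langle\lambda,g\rangle$ for each $\lambda$ in a grid. We return the output with the smallest estimated Lagrangian value.

**Theorem 3.** *In any convex-concave game with Gaussian noise, and for any $\varepsilon,\pi\in(0,1)$, this method returns an $\varepsilon$-SE with probability at least $1-\pi$. It uses $(N/\varepsilon)^{O(k+1)}\log(2/\pi)$ simulator steps and arithmetic operations.*

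Some restriction on $k$ is to be expected, as even one-shot convex-concave games with coupled constraints are NP-hard [22].

## 6 Application: Reach-Avoid Problems

In the reach-avoid games of [8], the leader is an antagonist who restricts the moves of a protagonist. The protagonist pays its squared distance to a closed convex target $\mathcal T$. We add noise and strongly convex quadratic running costs $Q_1,Q_2$, and we let the protagonist's position be an affine function $P(z^2)$:
$$
r(z)=Q_1(z^1)-Q_2(z^2)-\operatorname{dist}(P(z^2),\mathcal T)^2 .
$$

**Corollary 1.** *Consider such games under Assumption 1, with a fixed number of safety constraints. With Gaussian noise, an $\varepsilon$-SE can be learned in polynomial time. With any other noise law, computing one is NP-hard, even if $\mathcal T$ is an orthant and there are no safety constraints. With discounting, the protagonist's best response is NP-hard to approximate for every noise law.*

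## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[2] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

[3] V. Blondel, J. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.

[4] J. Bu, L. Ratliff, M. Mesbahi. Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.

[5] C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.

[6] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[7] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. NeurIPS, 2021.

[8] D. Goktas, A. Prakash, A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. NeurIPS, 2023. arXiv:2401.12437.

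[9] D. Goktas, J. Zhao, A. Greenwald. Zero-sum stochastic Stackelberg games. NeurIPS, 2022.

[10] M. Hanson. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*, 1981.

[11] A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[12] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120.

[13] R. Karp, R. Lipton. Some connections between nonuniform and uniform complexity classes. STOC, 1980.

[14] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[17] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

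[18] C.-F. Pai, Y. Watanabe, Y. Tang, Y. Zheng. Policy optimization of mixed H2/H-infinity control: benign nonconvexity and global optimality. arXiv:2603.04843.

[19] M. Rotea. The generalized H2 control problem. *Automatica*, 1993.

[20] W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[21] J. Skaf, S. Boyd. Design of affine controllers via convex optimization. *IEEE Trans. Automat. Control*, 2010.

[22] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. *SIAM J. Optim.*, 2023.

[23] K. Zhang, Z. Yang, T. Başar. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. NeurIPS, 2019.

[24] Y. Zheng, C.-F. Pai, Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part II: extended convex lifting. arXiv:2406.04001.

[25] Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.

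## A Related Work

Goktas and Greenwald [7] study one-shot min-max games with coupled constraints, and Goktas, Zhao, and Greenwald [9] solve their stochastic counterparts by value iteration. Kalogiannis et al. [12] use hidden convexity in zero-sum games with finitely many states. Zhang, Yang, and Başar [23] and Bu, Ratliff, and Mesbahi [4] treat quadratic rewards. Their hypotheses are tailored to Riccati equations, and Assumption 2 is not meant to improve on them in that case. Nested methods under gradient dominance are analyzed by Nouiehed et al. [17].

Benign landscapes are also known for output feedback and $H_\infty$ problems [18, 24, 25], whose objectives are built from quadratic forms. The hardness results of Blondel and Tsitsiklis [3] rely on restricted gains or restricted observations, and Theorem 2 needs neither. We know of no earlier classification by loss and noise law.

Optimization over plans is convex for every noise law [21], and Agarwal et al. [1] use this to compete with the best linear policy by means of a policy with memory. Theorem 2 shows that this enlargement of the policy class cannot in general be avoided. Rotea [19] shows that static state feedback suffices for monotone functions of the covariance, which is a value-level precursor of Lemma 2. For convex costs, Lemma 2 gives invexity in the sense of Hanson [10].

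Our reductions borrow several classical ideas: the characterization of Gaussians by linear regression [11], Nesterov's encoding of cliques by cubic forms [16], hidden-direction lower bounds [15], and enumeration of logarithmic advice [13].

## B Omitted Proofs

### B.1 Hardness

In this subsection, $O(\cdot)$ hides constants that depend only on $\phi,\rho,\gamma$.

**Lemma 4.** *Let $\phi$ be a non-quadratic loss, and let $\nu\ne0$ be a finite signed measure on $\mathbb R$ with $\int|x|\,d|\nu|<\infty$. Then $\int\phi'(ax+b)\,d\nu(x)\ne0$ for some rational $a,b$.*

*Proof.* Otherwise the integral vanishes for all real $a,b$, by continuity. Fix $t$ and let $f=\phi'(\cdot+t)-\phi'$, which is bounded and continuous. Then $f*\nu_a=0$, where $\nu_a$ is the image of $\nu$ under $x\mapsto-ax$.

We use Wiener's theorem [20, Theorem 9.3]: if $f\in L^\infty$, $f_1\in L^1$, and $f*f_1=0$, then the distribution $\hat f$ is supported on the zero set of $\hat f_1$. Take $f_1$ to be $\nu_a$ convolved with a Gaussian density. Since $\hat\nu$ is nonzero at some nonzero point, every $\omega\ne0$ satisfies $\hat\nu_a(\omega)\ne0$ for some $a$. Hence $\hat f$ is supported on $\{0\}$.

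Thus $f$ is a bounded polynomial, and so a constant. As this holds for all $t$ and $\phi'$ is continuous, $\phi'$ is affine, a contradiction. ∎

To treat both criteria at once, write $J=\mathbb E\,c(z_T)$. In the average case $z$ is stationary and $T=1$. In the discounted case $T$ is independent of the process, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Variables without a time index are evaluated at $T$. Our costs are strongly convex, so we need only consider policies with $z_T\in L^2$.

Let $\hat p=p_{T-1}$ and $\hat v=v_{T-1}$ if $T\ge1$, and set both to zero if $T=0$. Let $h_j=\hat p_j-\varrho e_j$ be the residual of the linear regression of $\hat p_j$ on $e_j$. Put $\varsigma=\mathbb Eh_j^2$, a rational constant in $(0,1]$. Finally, write $w=w_T^m$ and $q=\beta w+\xi$. Then $m=w+\tau\hat v$, and $w$ is independent of $(\xi,\hat v)$.

**Lemma 5.** *There are rational $a,b$ and real $\kappa_1,\dots,\kappa_4$, independent of $n$ and $\tau$, such that*
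$$
\chi(x)=\kappa_1\phi'(ax+b)+\kappa_2\phi'(-ax+b)+\kappa_3x+\kappa_4
$$
*satisfies $\mathbb E\sum_jq_j\chi(e_j)=\tau\langle\alpha,\beta\rangle$ for every policy. Moreover, $\mathbb E\|\xi\|^2\ge\varsigma\tau^2\|\alpha\|^2\|\beta\|^2$.*

*Proof.* Let $\nu(dx)=\mathbb E[h_j;\,e_j\in dx]$. It has a finite first moment by Cauchy–Schwarz. We first show that $\nu\ne0$.

Suppose $\rho$ is not Gaussian, and let $f$ be its characteristic function. In the average case $\varrho=2/5$, and $\hat\nu(\omega)$ is a nonzero multiple of
$$
2f'(\omega/2)f(\omega)-f(\omega/2)f'(\omega).
$$
If this vanished identically, then near zero $l=f'/f$ would satisfy
$$
l(\omega)=2l(\omega/2)=2^il(2^{-i}\omega)\longrightarrow l'(0)\,\omega=-\omega .
$$
Then $f(\omega)=e^{-\omega^2/2}$ near zero, so $\rho$ would have the Gaussian moments and hence be Gaussian. In the discounted case, $\nu$ is $\gamma$ times this same measure.

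Suppose instead that $\rho$ is Gaussian and the cost is discounted. Writing $n_s$ for the centered Gaussian density of variance $s$, the density of $\nu$ is
$$
x\big[\gamma(\tfrac25-\varrho)\,n_{5/4}(x)-(1-\gamma)\varrho\,n_1(x)\big].
$$
This is nonzero because $\varrho>0$.

By Lemma 4, some $\chi_0(x)=\phi'(ax+b)$ has $\mathbb E[h_j\chi_0(e_j)]\ne0$. In the Gaussian case, replace $\chi_0$ by its odd part, which leaves this expectation unchanged by symmetry. Now subtract the affine regression of $\chi_0(e_j)$ on $e_j$, and rescale. Since $h_j$ is orthogonal to $1$ and $e_j$, we obtain $\chi$ with
$$
\mathbb E[\chi(e_j)\mid T]=0,\qquad\mathbb E[e_j\chi(e_j)]=0,\qquad\mathbb E[\hat p_j\chi(e_j)]=1 .
$$
The first identity uses oddness in the Gaussian case. In the other cases the law of $e_j$ does not depend on $T$.

By (3), each of $q$ and $\xi$ is a sum of three terms: $\tau\alpha_j\hat p_j\beta$, a fixed vector times $e_j$, and a term that is independent of $(\hat p_j,e_j)$ given $T$. Both $\chi(e_j)$ and $h_j$ are centered given $T$ and orthogonal to $e_j$. Hence
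$$
\mathbb E[q\,\chi(e_j)]=\tau\alpha_j\beta,\qquad\mathbb E[\xi h_j]=\varsigma\tau\alpha_j\beta .
$$
The first identity gives the first claim. The second gives the other by Bessel's inequality, since the $h_j$ are orthogonal. ∎

**Proof of Lemma 1.** Let $\delta=\varsigma\tau^2/2$, and define
$$
H(x,y)=\tau^{-5}\Big[\phi(ax+b-\tau^4\kappa_1y)+\phi(-ax+b-\tau^4\kappa_2y)+\tfrac12(x-\tau^4\kappa_3y)^2\Big]-\tau^{-1}\kappa_4y,
$$
$$
c=\tfrac12\big(\|p\|^2+\|e\|^2+v^2+\|q\|^2\big)+\delta\big(m^2+\psi(q,m)\big)+\textstyle\sum_jH(e_j,q_j). \tag{4}
$$
Both $H$ and $\psi+\frac12\|\cdot\|^2$ are convex, so $c$ is $\delta$-strongly convex. It is also $O(n\tau^{-5})$-regular.

We allow each $\kappa_i$ in $H$ to be replaced by any number within $\tau^4$ of it. With rational data, $c$ is then a $\phi$-cost whenever $\psi$ is a $\phi$-function with nonnegative weights whose quadratic part has Hessian $\succeq-I$. With or without this rounding, Taylor's theorem gives
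$$
H(x,y)=H(x,0)-\tau^{-1}y\chi(x)+O\big(\tau^3(1+x^2+y^2)\big).
$$

Let $Y=(\beta w,w)$ and $\Xi=(\xi,\tau\hat v)$, so that $(q,m)=Y+\Xi$. Then
$$
\delta|\psi(Y+\Xi)-\psi(Y)|\le\delta(1+\|Y\|)\|\Xi\|+\tfrac\delta2\|\Xi\|^2=O\big(\tau^3(1+\|Y\|^2)+\tau\|\Xi\|^2\big).
$$

Put $s=\|\alpha\|$, $t=\|\beta\|$, $S=\|v\|_{L^2}$, $Z=\|\xi\|_{L^2}$, and $\Psi(\beta)=\Phi(\beta)-t^4$. We have $\mathbb E\|q\|^2=t^2+Z^2$, $\mathbb Em^2=1+\tau^2\mathbb E\hat v^2$, and $\mathbb E\hat v^2\le S^2$. The number
$$
J_0=\mathbb E\big[\tfrac12\|p\|^2+\tfrac12\|e\|^2+\textstyle\sum_jH(e_j,0)\big]+\delta(1+\psi(0))
$$
does not depend on the policy. Taking expectations in (4) and using Lemma 5,
$$
J-J_0=\tfrac12(S^2+t^2+Z^2)-\langle\alpha,\beta\rangle+\delta\Psi(\beta)+O\big(\tau^3(n+t^2+S^2)+\tau Z^2\big). \tag{5}
$$

*Part 1.* Take $v=\langle\beta,p\rangle$ and $q=\beta\,(m-\tau\varrho\langle\beta,e\rangle)$. The closed loop is nilpotent, and hence stabilizing. Here $\alpha=\beta$, $S=t$, and $\xi=\tau\langle\beta,h\rangle\beta$, so $Z^2=2\delta t^4$. Then (5) gives $J-J_0=\delta\Phi(\beta)+O(n\tau^3)$.

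*Part 2.* Since $p$ is independent of $(e,m)$, we have $S\ge s$. Lemma 5 gives $Z^2\ge2\delta s^2t^2$. Also $\langle\alpha,\beta\rangle\le st$ and $s^2\le2t^2+2(s-t)^2$. So for small $\tau$ and some $\delta'=(1-O(\tau))\delta$, equation (5) yields
$$
\begin{aligned}
J-J_0&\ge\tfrac14(s-t)^2+\delta's^2t^2+\delta\Psi(\beta)-O(\tau^3(n+t^2))\\
&\ge\frac{\delta't^4}{1+4\delta't^2}+\delta\Psi(\beta)-O(\tau^3(n+t^2)),
\end{aligned}
$$
where the second line minimizes over $s$.

Because $\mathbb Ew=0$, we have $|\Psi(\beta)|\le(1+t^2)/2$. If $t\ge2$ and $C$ is large, the fraction is at least $3\delta t^2$, and so $J-J_0>\delta$. If $t\le2$, the fraction is $\delta(t^4-O(\tau))$, which gives the stated bound.

*Part 3.* Since $\Phi(0)\le1/2$, part 1 shows that a $\delta n\tau$-optimal policy has $J\le J_0+\delta$. Now combine parts 1 and 2. ∎

The next lemma extracts a cubic from any non-quadratic loss.

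**Lemma 6.** *For each sufficiently small rational $\iota>0$, there is an $O(\iota^{-3})$-regular $\phi$-function $\psi_\iota(x,m)$ such that*
$$
\mathbb E\,\psi_\iota(tw,w)=\mathrm{const}+t^3+O(\iota)\qquad\text{for }|t|\le1 .
$$
*It has $O(\iota^{-4})$ nonnegative weights, and its quadratic part has coefficients $O(\iota^{-3})$. It can be written down in polynomial time, given three fixed real numbers to within $\iota^4$.*

*Proof.* For some rational $b$, the function $f(t)=\mathbb E\,\phi(b+tw)$ is not quadratic. Otherwise, third differences and continuity would give $\int\phi(ax+b)\,d\nu=0$ for all real $a,b$, where
$$
\nu=\textstyle\sum_{j=0}^3(-1)^j\binom3j\operatorname{Law}(jw).
$$
Here $\nu(\{0\})=1-\rho(\{0\})>0$, so differentiating in $b$ would contradict Lemma 4.

Let $\Lambda(s)=(1-s^2/s_*^2)_+^5$, with $s_*>0$ rational. Then $\bar f=f*\Lambda$ is $C^4$. We can choose $s_*$ so that $\bar f$ is not quadratic, since pointwise limits of quadratics are quadratic. Choose a rational $t_0$ with $\bar f'''(t_0)\ne0$, and write $f_i=\bar f^{(i)}(t_0)$. Set
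$$
\psi_\iota(x,m)=\frac6{|f_3|\iota^3}\Big[\sum_{s\in\iota^4\mathbb Z}\iota^4\Lambda(s)\,\phi\big(b+(t_0-s)m+\iota x\big)-f_1\iota xm-\tfrac12f_2\iota^2x^2\Big].
$$
At $(tw,w)$, the expectation of the sum is a Riemann sum for $\bar f(t_0+\iota t)$, with error $O(\iota^4)$. The other two terms cancel the linear and quadratic Taylor terms. What remains is a constant plus $\operatorname{sign}(f_3)t^3+O(\iota)$.

If $f_3<0$, replace $x$ by $-x$. Rounding $f_1$, $f_2$, and $6/|f_3|$ to within $\iota^4$ changes the non-constant part by $O(\iota)$. ∎

**Proof of Theorem 2.** *Part 1.* Take $n=1$, $\psi=-q^2/8+qm/200$, and a small rational $\tau$. Then $\Phi(\beta)=\beta^4-\beta^2/8+\beta/200$, and
$$
\Phi(-\tfrac14)<-\tfrac1{256}\le\min_{\beta\ge0}\Phi(\beta)\le\Phi(\tfrac14)<0=\Phi(0).
$$
Sublevel sets of $J$ are compact. For the average cost this follows from strong convexity and Lemma 7 below. For the discounted cost it follows from $\mathbb E\tilde s_0\tilde s_0^\top\succ0$ and Fatou's lemma.

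So $J$ has a minimizer over $\{\beta\ge0\}$. By Lemma 1 and the inequalities above, this minimizer has $\beta>0$, and is thus a local minimum. Some policy with $\beta=-1/4$ is strictly better.

*Part 2.* Take a graph with at least one edge and with clique number $\omega$. Introduce a variable for each vertex and each edge, $n$ in all, and let $f(\beta)=\sum_{ij\in E}\beta_{ij}\beta_i\beta_j$.

The Motzkin–Straus theorem [14] states that $\sum_{ij\in E}x_ix_j$ has maximum $(1-1/\omega)/2$ on the simplex. Applying Cauchy–Schwarz in the edge variables then gives, as in [16],
$$
f^*:=\max_{\|\beta\|=1}f(\beta)=\sqrt{\tfrac2{27}(1-1/\omega)} .
$$
The identity $24xyz=\sum_{s_1,s_2=\pm1}s_1s_2(x+s_1y+s_2z)^3$ lets us write $-f(\beta)=9\sum_l\langle d_l,\beta\rangle^3$, with $4|E|$ rational vectors $d_l$ of norm at most $1/2$.

Let $\iota=1/(C'n^3)$ for a large integer constant $C'$, let $\tau=\iota^5$, and let
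$$
\psi(q,m)=-\tfrac18\|q\|^2+9\iota^4\textstyle\sum_l\psi_\iota(\langle d_l,q\rangle,m).
$$
The second term, and its quadratic part, are $O(n\iota)$-regular. So $\psi$ is $1$-regular and (4) is a $\phi$-cost. On $\|\beta\|\le2$,
$$
\Phi(\beta)=\mathrm{const}+\big(\|\beta\|^2-\tfrac1{16}\big)^2-\iota^4f(\beta)+O(n\iota^5).
$$
By Lemma 1, the gain of any $\delta n\tau$-optimal policy satisfies
$$
\big(\|\beta\|^2-\tfrac1{16}\big)^2-\iota^4f(\beta)\le-\iota^4f^*/64+O(n\iota^5).
$$
Thus $\|\beta\|^2=1/16+O(\iota^2)$ and $f(\beta)\ge f^*/64-O(n\iota)$. It follows that
$$
f(\beta)^2/\|\beta\|^6\ge(f^*)^2-O(n\iota).
$$
The possible values of $(f^*)^2$ are at least $2/(27n^2)$ apart, so for large $C'$ this ratio determines $\omega$.

The construction needs seven fixed real numbers, namely $\kappa_1,\dots,\kappa_4$ and the three of Lemma 6, to inverse-polynomial accuracy. They need not be computable. We enumerate the polynomially many candidate roundings in fixed bounded intervals, keeping the candidate for $6/|f_3|$ positive. Every candidate yields a valid instance. We solve them all and keep the largest ratio $f(\beta)^2/\|\beta\|^6$ with $\beta\ne0$. No ratio exceeds $(f^*)^2$, so this recovers $\omega$.

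*Part 3.* For $o\in\{\pm n^{-1/2}\}^n$, let
$$
l(q)=|\langle o,q\rangle|-\|q\|/2,\qquad\psi_o(q,m)=-\tfrac15\,l(q)_+^2 .
$$
Where $l>0$, we have $\|\nabla l\|\le3/2$ and $\|l\,\nabla^2l\|_{\rm op}\le1/4$. Elsewhere $\psi_o$ and its gradient vanish. Hence $\psi_o$ is $1$-regular.

By homogeneity, $\Phi(\beta)=\|\beta\|^4-l(\beta)_+^2/5$. This is nonnegative when $l(\beta)\le0$, and it equals $-1/1600$ at $\beta=o/\sqrt{40}$. Take $\tau=1/(10^4Cn)$ and $\varepsilon=\delta n\tau$. By Lemma 1, every $\varepsilon$-optimal policy has $l(\beta)>0$.

Fix the algorithm's randomness, including any noise it simulates, and run it for at most $M$ queries with $\psi=0$. This fixes the query points and the output gain. For uniformly random $o$, Hoeffding's inequality shows that each of these $M+1$ vectors has $l>0$ with probability at most $2e^{-n/8}$. If none does, the run on $\psi_o$ is identical, and it fails. Averaging over the algorithm's randomness completes the proof. ∎

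### B.2 Policy Gradient

**Lemma 7 (Regularity).** *Let $c$ be $L$-regular, let $J(\theta)=\mathbb E\,c(z_0^\theta)$, and suppose $\mathcal E(\theta)\le R$. There is $\ell=\mathrm{poly}(N,R)$ such that:*

1. *$1+\|K\|^2\le R$ and $\mathbb E\tilde s_0\tilde s_0^\top\succeq I/(2R)$, and the set $\{\mathcal E\le R\}$ is compact.*
2. *On the ball of radius $1/\ell$ around $\theta$, all profiles are stabilizing with energy at most $2R$, we have $|J|,\|\nabla J\|\le\ell$, and $\nabla J$ is $\ell$-Lipschitz.*
3. *If $\rho$ is Gaussian, then $J(\theta)$ and $\nabla J(\theta)$ can be estimated to within $\zeta$, with probability $1-\pi$, from $\mathrm{poly}(\ell,1/\zeta)\log(2/\pi)$ simulator steps.*

*Proof.* The state covariance satisfies $\Sigma=F\Sigma F^\top+I$ and $I\preceq\Sigma\preceq RI$. Hence $\|K\|^2\le\mathbb E\|\mathbf a_0\|^2\le R-1$. With $\bar s=\mathbb Es_0$, for any vector $d$ and scalar $t$,
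$$
\mathbb E(\langle d,s_0\rangle+t)^2\ge\|d\|^2+(\langle d,\bar s\rangle+t)^2\ge\frac{\|d\|^2+t^2}{2+\|\bar s\|^2}.
$$
This gives the second bound in part 1, and also $\|\theta\|^2\le2R^2$.

Next, $F\Sigma F^\top\preceq(1-1/R)\Sigma$, so $\|\Sigma^{-1/2}F\Sigma^{1/2}\|_{\rm op}\le1-1/(2R)$. Every profile within distance $1/(4NR^{3/2})$ of $\theta$ therefore has a closed-loop matrix $F'$ with
$$
\|F'^j\|_{\rm op}\le\sqrt R\,(1-1/(4R))^j. \tag{6}
$$
Let $\mathsf S$ be the backward time shift, an isometry of $L^2$. Then $s_0=(I-F\mathsf S)^{-1}(B\theta_0+w_0)$, and by (6) the inverse has norm at most $4R^{3/2}$ throughout the ball. Differentiating the inverse shows that $\theta\mapsto z_0^\theta\in L^2$ is smooth there, with polynomially bounded first and second derivatives.

The chain rule $DJ[\Delta]=\mathbb E\langle\nabla c(z_0),Dz_0[\Delta]\rangle$ now gives part 2, after shrinking the ball. The set $\{\mathcal E\le R\}$ is bounded. It is closed because $\mathcal E$ is continuous on balls of a uniform radius around its points.

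For part 3, a run of length $j$ from state $0$ differs from the stationary run with the same noise by $F^js_0$. By (6), the final cost is within $\mathrm{poly}(\ell)(1-1/(4R))^j$ of $J$ in expectation. Its variance is polynomially bounded, since the state is Gaussian and $c$ grows at most quadratically. A median of means thus estimates $J$ anywhere in the ball. By part 2, coordinate finite differences then estimate $\nabla J(\theta)$. ∎

**Proof of Lemma 2.** Let
$$
d_t=\mathbf a_t'-\theta\tilde s_t'=(\mathbf a_t'-\mathbf a_t)-K(s_t'-s_t),\qquad\Delta=\mathbb E[d_0\tilde s_0^\top]\,\mathbb E[\tilde s_0\tilde s_0^\top]^{-1}.
$$
Thus $\Delta\tilde s_0$ is the linear regression of $d_0$ on $\tilde s_0$. By Lemma 7,
$$
\|\Delta\|^2\le2\mathcal E\,\|d_0\|_{L^2}^2\le2\mathcal E^2\|z_0'-z_0\|_{L^2}^2 .
$$
If $z'\in\mathcal Z(x)$, the leader's rows of $d_0$ vanish, and so do those of $\Delta$.

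Let $\dot z$ be the derivative of $z^\theta$ in direction $\Delta$, and put $D=z'-z-\dot z$. Its state and action parts satisfy
$$
D^s_{t+1}=FD^s_t+B(d_t-\Delta\tilde s_t),\qquad D^{\mathbf a}_t=KD^s_t+(d_t-\Delta\tilde s_t).
$$
We also have $\tilde s_{t+1}=\tilde F\tilde s_t+(w_{t+1},0)$, where $\tilde F=\begin{pmatrix}F&B\theta_0\\0&1\end{pmatrix}$ has bounded powers.

The residual $d_t-\Delta\tilde s_t$ is orthogonal to $\tilde s_t$, and $D^s_{t+1}$ is independent of $w_{t+1}$. By stationarity, $Y=\mathbb E[D_0^s\tilde s_0^\top]$ therefore satisfies $Y=FY\tilde F^\top$. Iterating gives $Y=0$, and hence $\mathbb E[D_0\tilde s_0^\top]=0$.

So $D_0$ is centered and uncorrelated with $s_0$. The two are jointly Gaussian, and thus independent. Since $z_0$ is a function of $s_0$, we get $\mathbb E\langle\nabla c(z_0),D_0\rangle=0$, which is the claimed identity. ∎

**Proof of Lemma 3.** Suppose $\mathbb E\,c$ is $\mu$-strongly convex on the segment from $z^\theta$ to $z'$, and let $t$ be the length of this segment. Lemma 2 gives
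$$
\mathbb E\,c(z_0')\ge J(\theta)-\sqrt2\,\mathcal E\,\|\nabla J\|\,t+\tfrac\mu2t^2\ge J(\theta)-\mu^{-1}\mathcal E^2\|\nabla J\|^2. \tag{7}
$$
If $z'\in\mathcal Z(x)$, only $\nabla_yJ$ is needed here.

Under Assumption 1, the processes $z^1$ and $z^2$ are independent. Averaging $r$ over $z^2$, or $-r$ over $z^1$, gives the other player a strongly convex regular cost on its own system. Applying (7) to each gives the inequalities in parts 1 and 2, using $V(x')\ge u(x',y)$ for the latter.

Under Assumption 2, apply (7) to $-r$ on $\mathcal Z(x)$. This gives the inequality in part 1, even with $\sup_{z'\in\mathcal Z(x)}\mathbb E\,r(z_0')$ in place of $V(x)$.

Next we prove part 3. The inequality in part 1 at $(0,0)$ gives $V(0)\le\mathrm{poly}(N)$. Under either assumption, $\mathbb E\,r$ is strongly convex on the segment from $z^{(0,0)}$ to $z^{(x,0)}$. Since $u(x,0)\le V(0)+1$, this bounds $\mathcal E(x,0)$ polynomially. Likewise, $\mathbb E\,r$ is strongly concave on the segment from $z^{(x,0)}$ to $z^{(x,y)}$. So $u(x,y)\ge u(x,0)$ implies
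$$
\|z_0^{(x,y)}-z_0^{(x,0)}\|_{L^2}\le\tfrac2\mu\|\nabla r(z_0^{(x,0)})\|_{L^2},
$$
which proves part 3. This bound and compactness also show that $V(x)$ is attained.

It remains to prove part 2 under Assumption 2. Let $x'\in\mathcal X_0$. At a best response to $x'$ the follower's gradient vanishes, so $V(x')=\sup_{z'\in\mathcal Z(x')}\mathbb E\,r(z_0')$.

Let $z'\in\mathcal Z(x')$ be the plan whose follower actions equal those of $z^{(x,y)}$. It exists because $(x',0)$ is stabilizing. The two plans differ only in $(s,a)$, so (7) applies to $r$ and gives
$$
V(x')\ge\mathbb E\,r(z_0')\ge u(x,y)-\mu^{-1}\mathcal E^2\|\nabla u(x,y)\|^2 .
$$
Finally, $V^*=\inf_{\mathcal X_0}V$, because $V(x')\ge u(x',0)>V(0)$ outside $\mathcal X_0$. ∎

**Proof of Theorem 3.** *No constraints.* Take $R$ from Lemma 3, and take $\ell\ge\max\{1,4R^2/\mu\}$ as in Lemma 7. Set $\eta=1/(10\ell^3)$ and $\vartheta^2=\varepsilon/(8\ell)$. We work on the event that all estimates are accurate. A union bound over the polynomially many estimates counted below gives the stated probability. From a profile of energy at most $R$, each step has length at most $2\ell\eta\le1/\ell$.

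We maintain the invariant $V(x)\le V(0)$, which implies $x\in\mathcal X_0$.

By smoothness, each inner step increases $u$ by at least $\frac\eta2\|\widehat\nabla_yu\|^2\ge8\eta\zeta^2$. By Lemma 3, the energy thus stays at most $R$. Since $|u|\le\ell$ there, the inner loop ends after $O(\ell/(\eta\zeta^2))$ steps, with $\|\nabla_yu\|\le5\zeta$.

Now consider an outer step $x'=x-\eta\widehat\nabla_xu$, and let $t=\|\widehat\nabla_xu\|>\vartheta$. Lemma 7 at $(x,0)$ shows that $x'\in\mathcal X$ and $u(x',0)\le u(x,0)+1\le V(0)+1$. So $x'\in\mathcal X_0$, and Lemma 3 at $(x',y)$ gives
$$
\begin{aligned}
V(x')&\le u(x',y)+\ell(5\zeta+\ell\eta t)^2\\
&\le V(x)-\eta t^2+\eta\zeta t+\tfrac12\ell\eta^2t^2+50\ell\zeta^2+2\ell^3\eta^2t^2\\
&\le V(x)-\tfrac25\eta t^2 .
\end{aligned}
$$
The invariant is preserved. Since $|V|\le\ell$ on $\mathcal X_0$, there are at most $5\ell/(\eta\vartheta^2)$ outer steps.

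At termination $\|\nabla u\|\le2\vartheta$. By Lemma 3, both $V(x)-u(x,y)$ and $u(x,y)-V^*$ are at most $4\ell\vartheta^2=\varepsilon/2$.

*Coupled constraints.* For $\lambda\ge0$, define
$$
u_\lambda=u+\langle\lambda,G\rangle,\qquad V_\lambda(x)=\max_yu_\lambda(x,y),\qquad W(\lambda)=\inf_xV_\lambda(x).
$$
Each $u_\lambda$ is the payoff of an unconstrained game satisfying Assumption 1. Applying Lemma 3 to $u_{\lambda'}$ at any stabilizing $(x,y)$ gives
$$
V_{\lambda'}(x)\le u_\lambda(x,y)+\langle\lambda'-\lambda,G(x,y)\rangle+\tfrac{2\mathcal E^2}\mu\Big(\|\nabla_yu_\lambda\|^2+\|\nabla_yG\|^2\|\lambda'-\lambda\|^2\Big). \tag{8}
$$

We first establish strong duality. For fixed $x$, the map $\lambda\mapsto V_\lambda(x)$ is lower semicontinuous and at least $u(x,0)+\sigma\|\lambda\|_1$. So it has a minimizer $\lambda\ge0$. Let $y$ maximize $u_\lambda(x,\cdot)$. Letting $\lambda'\to\lambda$ in (8) gives $G(x,y)\ge0$ and $\langle\lambda,G(x,y)\rangle=0$. With weak duality, this shows
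$$
V(x)=\min_{\lambda\ge0}V_\lambda(x),\qquad V^*=\inf_{\lambda\ge0}W(\lambda).
$$

Both $W(0)$ and $-\inf_xu(x,0)$ are at most $\mathrm{poly}(N)$. By Slater's condition, the last infimum may therefore be restricted to a box $[0,\Lambda]^k$ with $\Lambda=\mathrm{poly}(N)$. All games in this box have polynomial size.

Apply (8) at a best response to any $x$ with $V_\lambda(x)\le V_\lambda(0)$, and take the infimum over such $x$. This gives $W(\lambda')\le W(\lambda)+\mathrm{poly}(N)\|\lambda'-\lambda\|$ on the box. Hence, for any $\varepsilon'\in(0,1)$, a grid of $(\mathrm{poly}(N)/\varepsilon')^k$ points contains a point with $W\le V^*+\varepsilon'$.

Solve each grid game to accuracy $\varepsilon'$, and estimate $u_\lambda$ at the output to within $\varepsilon'$. Each estimate is within $2\varepsilon'$ of $W(\lambda)$. The selected triple $(x,y,\lambda)$ thus has $W(\lambda)\le V^*+5\varepsilon'$, and so
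$$
V^*-\varepsilon'\le u_\lambda(x,y)\le V_\lambda(x)\le V^*+6\varepsilon',\qquad V^*\le V(x)\le V_\lambda(x).
$$

Since $V_{\lambda'}(x)\ge V^*$ for all $\lambda'\ge0$, inequality (8) and the stopping rule give
$$
\langle\lambda'-\lambda,G(x,y)\rangle\ge-7\varepsilon'-\mathrm{poly}(N)\|\lambda'-\lambda\|^2 .
$$
Increasing one coordinate of $\lambda$ by $\sqrt{\varepsilon'}$ gives $G(x,y)\ge-\mathrm{poly}(N)\sqrt{\varepsilon'}$. Taking $\lambda'=(1\pm\sqrt{\varepsilon'})\lambda$ gives $|u_\lambda-u|\le\mathrm{poly}(N)\sqrt{\varepsilon'}$ at $(x,y)$. Choosing $\varepsilon'=\varepsilon^2/\mathrm{poly}(N)$ makes $(x,y)$ an $\varepsilon$-SE. ∎

### B.3 The Dichotomy

**Proof of Theorem 1.** The Gaussian case is Theorem 3. If $\phi$ is quadratic, the expected reward and constraints of every plan depend only on the first two moments of the noise. We may then simulate the given system with Gaussian noise and apply Theorem 3.

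In all other cases, give the leader the instance of Theorem 2. Give the follower a separate state consisting of pure noise, and set $r=c(z^1)-\frac12\|z^2\|^2$. Assumption 1 holds, and $V=J+\mathrm{const}$. ∎

**Proof of Corollary 1.** The squared distance to a closed convex set is convex with a $2$-Lipschitz gradient, so Theorem 3 applies.

For hardness, give the protagonist the instance of Theorem 2 with $\phi(x)=(x_+)^2$. By binary expansion, each rational weight is a sum of polynomially many rational squares, which can be absorbed into the arguments of $\phi$. The $\phi$-terms then add up to the squared distance from a rational affine function of $z^2$ to the nonpositive orthant. An $\varepsilon$-SE contains an $\varepsilon$-best response for the protagonist, so Theorem 2 gives both hardness claims. ∎
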